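\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,geometry,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A short convergence proof for the hybrid method without extrapolation step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof that the hybrid method of Malitsky and Semenov converges strongly for variational inequalities with a monotone $L$-Lipschitz mapping in Hilbert space. The increments of the auxiliary sequence satisfy a contractive recursion, which replaces the summation argument of the earlier proofs. A single inequality then shows both that the cuts keep every solution and that a weak cluster point is a solution. The proof covers all step sizes $\la<1/L$, instead of $\la<1/(2L)$, and allows any positive value of the second parameter. An example shows that the bound $1/L$ is sharp.
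\end{abstract}

\section{Introduction}

Let $C$ be a closed convex subset of a real Hilbert space $H$ with inner product $(\cdot,\cdot)$, and let $A\colon C\to H$. The variational inequality problem asks for a point $x^*\in C$ with
\begin{equation}\label{vip}
(Ax^*,x-x^*)\geq 0\quad\forall x\in C.
\end{equation}
The standing hypotheses are:
\begin{itemize}
\item[(C1)] the set $S$ of solutions of \eqref{vip} is not empty;
\item[(C2)] $(Ax-Ay,x-y)\geq 0$ for all $x,y\in C$;
\item[(C3)] $\n{Ax-Ay}\leq L\n{x-y}$ for some $L>0$ and all $x,y\in C$.
\end{itemize}

Write $P_M$ for the metric projection onto $M$. Malitsky and Semenov \cite{MS} introduced the iteration
\begin{equation}\label{scheme}
\begin{cases}
x_0,z_0\in C,\\
z_{n+1}=P_C(x_n-\la Az_n),\\
x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}
\end{equation}
The halfspaces $C_n$ and $Q_n$ are recalled in Section~\ref{sec:alg}; the first depends on a parameter $k$. The main theorem of \cite{MS} says that $(x_n)$ and $(z_n)$ converge strongly to $P_Sx_0$ whenever
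\begin{equation}\label{old}
0<\la<\frac1{2L},\qquad k>\frac1{1-2\la L}.
\end{equation}
We give a simpler proof of this theorem, for the same algorithm. The proof needs only $0<\la<1/L$ and $k>0$.

\section{Relation to the previous work}

Under (C1)--(C3), the extragradient method of Korpelevich \cite{Kor} converges weakly and evaluates $A$ twice per iteration. Popov's method \cite{Pop} reuses the previous value of $A$ and needs one evaluation. Strong convergence can be forced by projecting $x_0$ onto outer approximations of $S$. This device goes back to Haugazeau \cite{Hau} and was developed in \cite{SS,BC01,NakT}. Nadezhkina and Takahashi \cite{NT} combined it with the extragradient method. Censor, Gibali and Reich \cite{CGR} then gave a version that projects onto $C$ once per iteration, still with two values of $A$. The scheme \eqref{scheme} needs one projection onto $C$ and one value of $A$.

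The closest work is \cite{MS} itself and its extensions to equilibrium problems by Hieu \cite{H1,H2}. Their proofs share four parts:
\begin{itemize}
\item[(a)] a long expansion of squared norms gives $S\subseteq C_n$;
\item[(b)] the convergence of $\sum\n{x_{n+1}-x_n}^2$ and a lemma on three real sequences give $z_n-x_n\to0$;
\item[(c)] a separate estimate places all weak cluster points in $S$;
\item[(d)] the Kadec--Klee property turns weak convergence into strong convergence.
\end{itemize}
The restrictions \eqref{old} come from (b), where the negative term in the definition of $C_n$ has to absorb a positive term from the next iteration. The range $\la<1/L$, $k>1/(1-\la L)$ is stated in \cite[Corollary~3]{H2}. However, it is deduced there from a theorem whose proof uses (b) and, for variational inequalities, assumes \eqref{old}. We know of no earlier proof for $\la\geq 1/(2L)$.

Our argument works with the point $y_n=x_n-\la Az_n$ before it is projected. The bound on $\n{y_n-y_{n-1}}$ given by the triangle inequality yields
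\[
\n{z_{n+1}-z_n}\leq\n{x_n-x_{n-1}}+\la L\n{z_n-z_{n-1}}.
\]
Hence the increments of $(z_n)$ tend to zero as soon as those of $(x_n)$ do, and the series and the lemma in (b) are not needed. The same bound reduces (a) to two short computations. We carry these out at an arbitrary point of $C$, so they also give (c). In place of (d), one weak cluster point and the definition of $Q_n$ suffice.

Several ingredients are borrowed. Testing the previous projection at the new iterate is Popov's idea, and it is used in \cite{MS}. The contractivity of $z\mapsto P_C(x-\la Az)$ for $\la L<1$ is classical. It underlies, for example, Nemirovski's prox-method \cite{Nem}, whose analysis also keeps the test point arbitrary. The treatment of $Q_n$ is the usual one for Haugazeau's method; see \cite{BC01} and \cite[Proposition~2.1]{ACS}.

\section{Preliminaries}

We use the following textbook facts about Hilbert spaces \cite{BC}. Every nonempty closed convex set has a metric projection and is weakly closed. Every bounded sequence has a weakly convergent subsequence. The norm is weakly lower semicontinuous. The two lemmas below are also classical, and we include their proofs for completeness.

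\begin{lemma}\label{proj}
If $M\subseteq H$ is nonempty, closed and convex, then for all $x,x'\in H$ and $w\in M$
\begin{itemize}
\item[i)] $(x-P_Mx,w-P_Mx)\leq0$;
\item[ii)] $\n{P_Mx-w}^2\leq\n{x-w}^2-\n{x-P_Mx}^2$;
\item[iii)] $\n{P_Mx-P_Mx'}\leq\n{x-x'}$.
\end{itemize}
\end{lemma}

\begin{proof}
On $[0,1]$ the function $t\mapsto\n{x-P_Mx-t(w-P_Mx)}^2$ is least at $t=0$, which gives i). Expanding the squares shows that ii) is the same inequality. Adding i) for $x$ and for $x'$ gives $\n{P_Mx-P_Mx'}^2\leq(x-x',P_Mx-P_Mx')$, and iii) follows.
\end{proof}

\begin{lemma}[Minty \cite{Min}]\label{minty}
Under (C2) and (C3),
\[
S=\{p\in C\colon (Aw,w-p)\geq0\ \ \forall w\in C\}.
\]
In particular, $S$ is closed and convex.
\end{lemma}

\begin{proof}
The inclusion $\subseteq$ follows from (C2). For the converse, given $x\in C$, take $w=p+t(x-p)$ with $0<t\leq1$, divide by $t$ and let $t\to0$.
\end{proof}

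\section{Algorithm and its convergence}\label{sec:alg}

We use the abbreviations
\[
\mu=\la L,\qquad s_n=\n{x_n-x_{n-1}},\qquad d_n=\n{z_n-z_{n-1}}.
\]
In this notation the method of \cite{MS} reads as follows.

\begin{algorithm}[Malitsky--Semenov]\label{alg}
Fix $x_0,z_0\in C$ and $\la,k>0$. For $n=0,1,\dots$ do the following.
\begin{enumerate}
\item Put $y_n=x_n-\la Az_n$ and $z_{n+1}=P_Cy_n$. Stop if $z_{n+1}=x_n=z_n$.
\item Put $C_0=Q_0=H$, and for $n\geq1$
\begin{align*}
\e_n&=ks_n^2+\mu d_n^2-\Bigl(1-\frac1k-\mu\Bigr)d_{n+1}^2,\\
C_n&=\{w\in H\colon\n{z_{n+1}-w}^2\leq\n{x_n-w}^2+\e_n\},\\
Q_n&=\{w\in H\colon(x_n-w,x_0-x_n)\geq0\}.
\end{align*}
\item Put $x_{n+1}=P_{C_n\cap Q_n}x_0$.
\end{enumerate}
\end{algorithm}

Both $C_n$ and $Q_n$ are given by affine inequalities in $w$, so they are closed and convex. If the algorithm stops at step $n$, then $x_n=P_C(x_n-\la Ax_n)$, and $x_n\in S$ by Lemma~\ref{proj}\,i).

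By Lemma~\ref{proj}\,iii) and (C3),
\begin{equation}\label{contr}
d_{n+1}\leq\n{y_n-y_{n-1}}\leq s_n+\mu d_n,\qquad n\geq1.
\end{equation}
The only other estimate involving $A$ is the following one.

\begin{lemma}\label{main}
Assume (C2) and (C3). If $n\geq1$ and $x_n$ is defined, then
\begin{equation}\label{key}
\n{z_{n+1}-w}^2\leq\n{x_n-w}^2+\e_n+2\la(Aw,w-z_n)\quad\forall w\in C.
\end{equation}
\end{lemma}

\begin{proof}
Substituting $y_n=x_n-\la Az_n$ and using (C2), we get
\begin{align*}
\n{y_n-w}^2-\n{y_n-z_n}^2&=\n{x_n-w}^2-\n{x_n-z_n}^2+2\la(Az_n,w-z_n)\\
&\leq\n{x_n-w}^2+2\la(Aw,w-z_n).
\end{align*}
Next, $(y_{n-1}-z_n,z_{n+1}-z_n)\leq0$ by Lemma~\ref{proj}\,i). Together with \eqref{contr} this gives
\begin{align*}
\n{y_n-z_n}^2-\n{y_n-z_{n+1}}^2&=2(y_n-z_n,z_{n+1}-z_n)-d_{n+1}^2\\
&\leq2(y_n-y_{n-1},z_{n+1}-z_n)-d_{n+1}^2\\
&\leq2(s_n+\mu d_n)d_{n+1}-d_{n+1}^2\leq\e_n,
\end{align*}
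where the last step uses $2s_nd_{n+1}\leq ks_n^2+d_{n+1}^2/k$ and $2d_nd_{n+1}\leq d_n^2+d_{n+1}^2$. Add the two estimates. By Lemma~\ref{proj}\,ii), the sum of their left-hand sides is at least $\n{z_{n+1}-w}^2$.
\end{proof}

\begin{theorem}\label{thm}
Suppose that (C1)--(C3) hold, $0<\la<1/L$ and $k>0$. Then Algorithm~\ref{alg} is well defined. Either it stops at $x_n=z_n=P_Sx_0$, or both $(x_n)$ and $(z_n)$ converge strongly to $P_Sx_0$. In particular, this is true under \eqref{old}.
\end{theorem}

\begin{proof}
\emph{The cuts keep $S$.} Suppose that $x_n$ is defined and $S\subseteq Q_n$, as is the case for $n=0$. For $w\in S$ the last term of \eqref{key} is nonpositive, so $S\subseteq C_n$ (trivially if $n=0$). Hence $x_{n+1}$ is defined, and $S\subseteq C_n\cap Q_n\subseteq Q_{n+1}$ by Lemma~\ref{proj}\,i). By induction this holds at every step.

The inequality defining $Q_n$ can be rewritten as
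\begin{equation}\label{Q}
\n{w-x_n}^2\leq\n{w-x_0}^2-\n{x_n-x_0}^2\quad\forall w\in Q_n.
\end{equation}
Taking $w=\bar x:=P_Sx_0$ gives $\n{x_n-x_0}\leq\n{\bar x-x_0}$. So if the algorithm stops, the solution $x_n$ equals $\bar x$. Assume from now on that it does not stop.

\emph{The increments vanish.} By \eqref{Q} with $w=x_{n+1}$, the sequence $\n{x_n-x_0}$ is nondecreasing, with a limit $\rho\leq\n{\bar x-x_0}$, and $s_n\to0$. By \eqref{contr} and induction, $d_n\leq\max\{d_1,\sup_js_j/(1-\mu)\}$. Thus $\limsup d_n$ is finite, and \eqref{contr} gives $\limsup d_n\leq\mu\limsup d_n$. Since $\mu<1$, we get $d_n\to0$, and therefore $\e_n\to0$. As $x_{n+1}\in C_n$,
\[
\n{z_{n+1}-x_{n+1}}^2\leq s_{n+1}^2+\e_n\to0.
\]
So $z_n-x_n\to0$ and $z_{n+1}-x_n\to0$.

\emph{The limit.} The sequence $(x_n)$ is bounded, so some subsequence $(x_{n_i})$ converges weakly to a point $p$. Then $(z_{n_i})$ also converges weakly to $p$, whence $p\in C$. Fix $w\in C$. Since $\n{z_{n+1}-w}^2-\n{x_n-w}^2\to0$, passing to the limit in \eqref{key} along $(n_i)$ gives $(Aw,w-p)\geq0$. By Lemma~\ref{minty}, $p\in S$. Weak lower semicontinuity of the norm yields
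\[
\n{\bar x-x_0}\leq\n{p-x_0}\leq\rho\leq\n{\bar x-x_0}.
\]
Hence $\rho=\n{\bar x-x_0}$, and \eqref{Q} with $w=\bar x$ becomes
\[
\n{x_n-\bar x}^2\leq\rho^2-\n{x_n-x_0}^2\to0.
\]
Thus $x_n\to\bar x$, and so $z_n\to\bar x$.
\end{proof}

\section{Computational example}

The algorithm is unchanged, so we refer to \cite{MS} for numerical tests. Here we compute one run exactly, to show that Theorem~\ref{thm} fails for every $\la\geq1/L$ and every $k>0$.

Let $H=C=\R$ and $Ax=Lx$, so that $S=\{0\}$. Let $\mu=\la L\geq1$, $x_0=1$ and $z_0=0$. We claim that $x_n=1$ for all $n$. This is clear for $n\leq1$. Suppose that $x_0=\dots=x_n=1$ with $n\geq1$. Then $z_{j+1}=1-\mu z_j$ for $j\leq n$, so
\[
z_j=\frac{1-(-\mu)^j}{1+\mu},\qquad d_j=\mu^{j-1}\qquad(1\leq j\leq n+1).
\]
In particular the stopping test fails. Moreover,
\[
|z_{n+1}-x_n|=\mu|z_n|\leq\frac{\mu+\mu^{n+1}}{1+\mu}\leq\mu^n,
\qquad
\e_n=\Bigl(\mu+\frac1\mu-1+\frac1k\Bigr)\mu^{2n}\geq\mu^{2n}.
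\]
Therefore $x_0=x_n\in C_n$. Since $Q_n=\R$, we obtain $x_{n+1}=1$, which proves the claim. So $(x_n)$ stays at a point that is not a solution, and $(z_n)$ diverges.

\end{document}
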